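# Approximate (α, k)-anonymous publishing against a random-worlds adversary who knows the algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The (α, k)-anonymity model aims to limit the probability that an individual has a sensitive value while distorting the table as little as possible. These aims conflict, because an adversary who knows the algorithm learns from the fact that distortion was needed. We find the confidence level above which they can be reconciled, for an adversary who knows the algorithm and the quasi-identifiers and regards all arrangements of the sensitive column as equally likely. The level is

$$\beta^*(\alpha,k)=\sup_{m\ge k}\ \mathbb E[X/m \mid X>\alpha m],\qquad X\sim\mathrm{Bin}(m,\alpha).$$

Fix α, k, β > β\* and ε > 0. We give an expected polynomial-time algorithm that always outputs an (α+ε, k)-anonymous table and holds the adversary's confidence to β on every output. For any chosen δ ∈ (0, 1/2), its expected distortion ratio is $O(\log^7(|V|/\delta))\cdot\mathrm{opt}+\delta$. Here V is the set of sensitive values, and opt is the distortion ratio of the best (α, k)-anonymous local recoding, which need not resist the adversary. The factor is independent of the numbers of tuples and quasi-identifier attributes. A second algorithm has no additive error and a factor linear in the total height of the hierarchies. For β < β\*, neither guarantee is possible, even with one sensitive value and unlimited time.

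**Keywords:** privacy, anonymity, minimality attack, local recoding, approximation algorithms

## 1 Introduction

Wong, Li, Fu and Wang [13] call a table (α, k)-anonymous if every equivalence class has at least k tuples and no sensitive value has frequency above α in any class. They recommend α because it can be read as a probability of disclosure. They prove that minimizing distortion by local recoding is NP-hard, and they give heuristics for it.

Minimizing distortion can destroy this reading of α. For example, let α = 0.5 and k = 2, and let HIV be the only sensitive value. Table 1 shows a data set and its optimal anonymization.

| Town (raw) | Town (published) | Illness |
|---|---|---|
| Ash | \* | HIV |
| Ash | \* | HIV |
| Elm | \* | flu |
| Elm | \* | flu |
| Elm | Elm | flu |
| Elm | Elm | flu |

**Table 1** A Data Set and Its Optimal (0.5, 2)-anonymization

With the two HIV values in any other positions, the raw table would already be (0.5, 2)-anonymous. An adversary who sees the stars therefore knows that both residents of Ash have HIV. This is the *minimality attack* of Wong, Fu, Wang and Pei [12]. We ask which probability of disclosure can really be guaranteed by an algorithm whose distortion is close to the minimum.

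Earlier work has bounded the confidence of such adversaries. Zhang, Jajodia and Brodsky [16] formalized safety for public algorithms. Xiao, Tao and Koudas [14] gave *transparent* l-diversity algorithms with confidence at most 1/l and assessed their utility by experiment. Cormode, Li, Li and Srivastava [3] showed that, for greedy grouping with one sensitive value, the attack raises confidence to at most e/l. Our work differs in that it bounds the distortion, on every table, in terms of the optimal local recoding.

Our work also differs from approximation algorithms for l-diversity [15, 4]. These meet the frequency bound exactly, whereas we allow a slack ε. However, their factors grow linearly with the number of attributes, and they do not consider an adversary who knows the algorithm. We know of no earlier algorithm with both kinds of guarantee.

Several of our tools are borrowed. Top-down splitting appears in [7, 13], and noisy counts come from differential privacy [5]. Privately chosen partitions appear in [10], where the published counts are also noisy; ours are exact. We use a greedy choice of centres in the style of [9], an assignment linear program like those of fair clustering [1, 2], and the forward and backward martingale argument of [8, 11].

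**Our Contributions** (for the adversary described above, with α, k, β and ε fixed):

- Below β\*, every algorithm with confidence at most β must distort some table that needs no recoding, even when there is one sensitive value (Theorem 1).
- Above β\*, we achieve confidence β with an (α+ε, k)-anonymous output. Our main algorithm has expected distortion ratio $O(\log^7(|V|/\delta))\cdot\mathrm{opt}+\delta$ (Theorem 4). A simpler one has distortion ratio $O(\Delta)\cdot\mathrm{opt}$, where Δ is the total height of the hierarchies (Theorem 3).
- For α = 1/l and k = l, the threshold is at most $\frac{e-1}{e-2}\cdot\frac1l\approx 2.392/l$, and this constant is sharp as l grows (Theorem 5).

## 2 Problem Definition

A table D has n tuples and one sensitive attribute. A public, finite, nonempty set V of its values is sensitive. Let $c_v(G)$ be the number of tuples of G with value v. Throughout, α ∈ (0, 1) is rational.

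**Definition 1 (Admissible Set)** A set G of tuples is *(α, k)-admissible* if $|G|\ge k$ and $c_v(G)\le\alpha|G|$ for all $v\in V$. A partition is *(α, k)-anonymous* if all its groups are (α, k)-admissible.

This is the requirement of [13] without the optional rounding up of α|G|. A disjoint union of admissible sets is admissible. So a solution exists exactly when D is admissible, and we consider only such tables.

**Distortion Ratio:** Each quasi-identifier attribute has a hierarchy with all leaves at the same depth. Let Δ be the sum of the heights. A group G is published by raising each attribute to the lowest level at which all tuples of G agree. The *width* w(G) ∈ [0, 1] is the sum of these levels divided by Δ. The *cost* of a partition is $\sum_G|G|w(G)$, and its *distortion ratio* is its cost divided by n, as in [13].

Let opt be the least distortion ratio of an (α, k)-anonymous partition. For the analysis, we fix such a partition and call its groups *optimal groups*. If $w^*(x)$ is the width of the optimal group of x, then $\sum_x w^*(x)=n\cdot\mathrm{opt}$.

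The distance $d(x,y)=w(\{x,y\})$ satisfies the triangle inequality, and $d(x,y)\le w(G)$ for $x,y\in G$. In each attribute, the level of G is the largest level of an edge in any spanning tree of G. Hence

$$w(G)\le |G|\,t\quad\text{if } G \text{ is connected by edges of length at most } t. \tag{1}$$

A *publisher* is a randomized algorithm that outputs a local recoding of D. The output is unordered, and the sensitive attribute is unchanged.

**Definition 2 (β-Safety)** Fix the quasi-identifiers of all tuples, and draw the sensitive column from a prior that is invariant under permutations of that column. A publisher is *β-safe* if, for all such quasi-identifiers and priors,

$$\Pr[x\text{ has value }v\mid\text{output}]\le\beta$$

for every tuple x, every $v\in V$ and every output of positive probability.

This follows the random-worlds disclosure risk of [14], for an adversary who knows who is in the table. For example, Table 1 shows that an optimal (0.5, 2)-anonymizer is not β-safe for any β < 1. Priors that correlate sensitive values with quasi-identifiers [6] are outside the model.

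**Definition 3 (Threshold)** $\beta^*(\alpha,k)=\sup_{m\ge k}\mathbb E[X/m\mid X>\alpha m]$, where $X\sim\mathrm{Bin}(m,\alpha)$.

Clearly α < β\* ≤ 1.

**Theorem 1** *Let β < β\*(α, k), and let there be one sensitive value and at least one other value. There is c > 0 such that every β-safe publisher has expected distortion ratio at least c on some table with Δ = 1 and opt = 0.*

**Proof:** We may assume β ≥ α. Choose m ≥ k with $\mathbb E[(X-\beta m)\mathbf 1_{X>\alpha m}]>0$. Take one quasi-identifier attribute with two values, held by sets A and B of sizes m and M ≥ k. Give the sensitive value to $\lfloor\alpha M\rfloor$ uniformly chosen tuples, and let H be the number of them in A. As M grows, H converges in distribution to X. So we can fix M with

$$g=\mathbb E[(H-\beta m)\mathbf 1_{H>\alpha m}]>0 .$$

Let S be the event that the output contains a star. Summing the safety condition over the tuples of A and the outputs in S gives $\mathbb E[(H-\beta m)\mathbf 1_S]\le0$. An output without stars reveals H, so safety forces S whenever H > βm. Checking the three ranges of H determined by αm and βm, we get

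$$(H-\beta m)\mathbf 1_S\ \ge\ (H-\beta m)\mathbf 1_{H>\alpha m}-m\,\mathbf 1_S\mathbf 1_{H\le\alpha m}.$$

Thus $\Pr[S,\ H\le\alpha m]\ge g/m$. Every table with H ≤ αm has opt = 0, and one of them receives a star with probability at least g/m. Take $c=g/(m(m+M))$. □

## 3 Safe Top-Down Approach

From now on, fix β > β\*(α, k) and ε > 0. In this section we show that top-down splitting is safe if the available splits depend only weakly on the sensitive column.

**Lemma 1 (Choice of Parameters)** *Let τ > α and η > 0 be sufficiently close to α and 0. Define p by $\frac p{1-p}=e^\eta\frac\tau{1-\tau}$. Then, for all m ≥ k and $X\sim\mathrm{Bin}(m,p)$,*

$$e^\eta\,\mathbb E[X/m\mid X>\tau m]\le\beta .$$

**Proof:** For $j\ge pm+\sqrt m$ with j ≤ m,

$$\frac{\Pr[X=j+1]}{\Pr[X=j]}=\frac{m-j}{j+1}\cdot\frac p{1-p}\le\frac1{1+m^{-1/2}} .$$

Comparison with a geometric distribution gives $\mathbb E[X\mid X>\tau m]\le pm+2\sqrt m+1$. Since β > α, there is $m_0$ such that the claim holds for all $m\ge m_0$ and all (τ, η) near (α, 0).

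For each of the finitely many other m, we have $\lfloor\tau m\rfloor=\lfloor\alpha m\rfloor$ once τ is close to α. The left side then tends to a value at most β\*. □

Fix such τ ≤ α + ε and η, both less than 1, with τ and $e^{\eta/4}$ rational. Put θ = (τ − α)/10. Call a set *good* if it is (τ, k)-admissible, and *bad* otherwise. Constants in O(·) depend only on α, k, β and ε.

**Lemma 2 (Swap Property)** *Let G be good, let x ∈ G and v ∈ V, and let f be a distribution on the arrangements of the values of G. Let x ∈ A ⊆ G with |A| ≥ k. Suppose that $f(\sigma')\ge e^{-\eta}f(\sigma)$ whenever σ′ arises from σ by swapping the values of two tuples and either*

*(a) both tuples are in A, or*

*(b) $c_v(A)>\tau|A|$ under σ′.*

*Then x has value v with probability at most β.*

**Proof:** Write m = |A|, b = |G∖A|, $h=c_v(G)$ and $\pi_j=\Pr[c_v(A)=j]$. Consider j > τm with $\pi_{j+1}>0$. An arrangement with count j+1 has $(j+1)(b-h+j+1)$ swaps leading to count j. An arrangement with count j is reached by $(m-j)(h-j)$ such swaps. Since G is good, $h-j\le\tau b$. So (b) gives

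$$\pi_{j+1}\le e^\eta\pi_j\frac{(m-j)(h-j)}{(j+1)(b-h+j+1)}\le\pi_j\,\frac{m-j}{j+1}\cdot\frac p{1-p}.$$

Thus $\pi_j/\Pr[X=j]$ is nonincreasing for j > τm, where $X\sim\mathrm{Bin}(m,p)$. Counts of at most τm only lower the mean, so $\mathbb E\,c_v(A)\le\mathbb E[X\mid X>\tau m]$.

By (a), $\Pr[x\text{ has }v]\le e^\eta\Pr[y\text{ has }v]$ for every y ∈ A. Average over y and apply Lemma 1. □

**Definition 4 (Split Tree)** A *split tree* is a binary tree of nonempty sets with root D, in which the two children of each internal node partition it. A random split tree is *stable* if swapping the sensitive-attribute values of two tuples changes the probability of each tree by a factor of at most $e^\eta$.

**Algorithm 1** Top-Down(G), first called with G = D

1. If G is a leaf or has a bad child, publish G as one group.
2. Otherwise, call Top-Down on both children.

Every node visited is good, so the output is (τ, k)-anonymous.

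**Theorem 2** *Algorithm 1 on a stable split tree is β-safe.*

**Proof:** Fix x and v. Give the adversary the tree, the partition, the multiset of values in the group G containing x, and all values outside G. This information determines the output, so it suffices to bound the posterior given this information.

The prior is uniform on the remaining arrangements σ of G. Every test made at a node other than G concerns a set that contains G or is disjoint from G, and so does not depend on σ. The posterior is therefore proportional to

$$\Pr[\text{tree}\mid\sigma]\cdot\mathbf 1[\text{the algorithm stops at }G].$$

If G is a leaf or has a child with fewer than k tuples, the indicator is constant, and Lemma 2 applies with A = G. Otherwise let A be the child containing x. A swap of type (a) preserves the indicator. After a swap of type (b), A is bad and the indicator is 1. So Lemma 2 applies again. □

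## 4 Local-Recoding

We now give two publishers. *Borrowing* (Section 4.1) controls how many tuples are generalized. *Mixing* (Section 4.2) also controls how far they are generalized.

### 4.1 Local Recoding by Borrowing

A *raw class* is a maximal set of tuples with identical quasi-identifiers. Start from the raw classes and repeatedly merge the two smallest sets, as in Huffman coding. This gives a split tree that ignores the sensitive column.

If A and B are siblings and |B| > 2|A|, then B is a raw class. Otherwise, when the two children of B were merged, each was no larger than some current set contained in A.

**Algorithm:** A small bad node should not force us to generalize a huge sibling. Fix an integer $R\ge\max(k,2/(\eta\theta^2))$, and run Algorithm 1 with one change. Suppose it is about to stop at a node G with children A and B such that

$$|B|\ge(R+1)|A|/\theta\quad\text{and}\quad c_v(G)\le(\alpha+5\theta)|G|\ \text{ for all } v\in V. \tag{2}$$

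Then draw uniform subsets B′ ⊂ B of size r = R|A| until $c_v(A\cup B')\le\tau r$ for all v ∈ V. Publish the two groups A ∪ B′ and B∖B′.

**Theorem 3** *For fixed α, k, β > β\*(α, k) and ε > 0, this publisher is β-safe and runs in expected polynomial time. Its output is always (α+ε, k)-anonymous and has distortion ratio O(Δ)·opt.*

**Proof:** *Feasibility.* Under (2), both B and B∖B′ contain at least (1−θ)|G| ≥ k tuples. Their sensitive frequencies are at most (α+5θ)/(1−θ) ≤ α+6θ, so both are good. An accepted group A ∪ B′ is good too.

Let $p_v$ be the frequency of v in B. In one draw, the variance of $c_v(B')$ is at most $rp_v$, and $\sum_vp_v\le1$. By Chebyshev's inequality, the probability that some v has $c_v(B')>(p_v+\theta)r$ is at most $1/(\theta^2r)\le\eta/2$. Since |A| ≤ θr, a draw is accepted with probability $Z\ge1-\eta/2\ge e^{-\eta}$.

*Safety.* Argue as in Theorem 2, also revealing the accepted sets B′. Only the two new kinds of group need attention. The arrangement inside B∖B′ affects nothing, so its posterior is uniform.

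For A ∪ B′, the posterior is proportional to $\mathbf 1[A\text{ is bad}]/Z$, with $e^{-\eta}\le Z\le1$. If |A| < k, apply Lemma 2 with the whole group as the subset. Otherwise use A when x ∈ A, and B′ when x ∈ B′. In the last case, the acceptance rule makes (b) impossible.

*Distortion.* Let N be the union of the optimal groups of positive width. Then $|N|\le\Delta n\cdot\mathrm{opt}$. For each node F, the set F∖N is a union of optimal groups. So $c_v(F)\le\alpha|F|+|N\cap F|$, and F ⊆ N if |F| < k. Hence $|N\cap F|\ge5\theta|F|$ whenever F is bad or has a sensitive frequency above α+5θ.

Leaves cost nothing. Consider a stop at an internal node G with children of sizes |A| ≤ |B|.

- If the first part of (2) fails, the bad child holds a constant fraction of G.
- If the second part fails, then $|N\cap G|\ge5\theta|G|$.
- If (2) holds, then A is bad, and only (R+1)|A| tuples are generalized because B is a raw class.

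In each case O(|N ∩ G|) tuples are generalized. The stopping nodes are disjoint, so the cost is O(|N|). □

### 4.2 Local Recoding by Mixing

**Theorem 4** *Fix α, k, β > β\*(α, k) and ε > 0. For every δ ∈ (0, 1/2) there is a β-safe publisher whose output is always (α+ε, k)-anonymous and whose expected distortion ratio, on every (α, k)-admissible table, is at most*

$$O\big(\log^7(|V|/\delta)\big)\cdot\mathrm{opt}+\delta .$$

*Its expected running time is polynomial in the input size, |V| and log(1/δ).*

For example, δ = 1/(3nΔ) gives an $O(\log^7(2n\Delta|V|))$-approximation on every table with opt > 0. If a constant fraction of the tuples must be generalized, δ = 1/(3Δ) gives an $O(\log^7(2\Delta|V|))$-approximation.

By Theorem 2, we need only construct a suitable stable split tree. We form units large enough to be counted accurately under noise. We then use the noisy counts to exchange random samples between nearby units.

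Set

$$\lambda=\lceil C_0\log(|V|/\delta)\rceil,\quad \zeta=2^{-\lambda},\quad \xi=|V|\zeta,\quad T=\lceil C_1\lambda\rceil,\quad L=\lceil(\lambda+1)T/\theta\rceil .$$

Choose the constant $C_1$ so that T ≥ 2k and both $e^{-\theta^2T/8}$ and $e^{-\eta\theta T/4}$ are at most ζ. We choose $C_0$ last. Note that L = O(λ²). Until the final proof, assume n ≥ L.

**Forming Units:** A *scale* is one of the λ+1 powers of two in [ζ, 1]. A *t-component* is a connected component of the graph joining tuples at distance at most t. Let s(x) be the least scale t at which the t-component of x has at least L tuples. The *atom* of x is its (s(x)/2)-component if s(x) > ζ, and is {x} otherwise.

Atoms partition D and have fewer than L tuples each, and s is constant on each atom. Moreover,

$$s(x)\le2d(x,y)+\zeta\quad\text{if } y \text{ is outside the atom of } x. \tag{3}$$

For a union U of atoms, put $t_U=\min_{x\in U}s(x)$. Its *core* is $U^\circ=\{x\in U:s(x)=t_U\}$. Fix a representative $z_U\in U^\circ$.

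**Lemma 3 (Units)** *Using only the quasi-identifiers, we can partition D in polynomial time into unions of atoms, called units, such that every unit U satisfies*

$$T\le|U|\le3L,\qquad |U\setminus U^\circ|\le\theta|U|,\qquad d(x,z_U)\le10L\,s(x)\ \text{ for all }x\in U.$$

**Proof:** Scan the tuples in nondecreasing order of s. Make x a *hub* if no earlier hub is within distance 4L·s(x).

Let z be a hub and t = s(z). Its t-component is a union of atoms, all with s ≤ t. Start with the atom of z, and add atoms joined to the current set by an edge of length at most t until there are at least L tuples. Call the result the *seed* of z. It has fewer than 2L tuples, all within 2Lt of z.

Every y in the seed has s(y) = t. Otherwise y was scanned before z and had a hub, possibly itself, within 4L·s(y) ≤ 2Lt. That earlier hub would be within 4Lt of z, a contradiction. Seeds are also disjoint, since overlapping seeds would have the same scale t and hubs within 4Lt of each other.

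For each remaining atom, pick a tuple x in it. Assign the atom to a hub z with s(z) ≤ s(x) and d(x, z) ≤ 4L·s(x). The whole atom is within 5L·s(x) of z.

For each hub and each scale, pack the assigned atoms of that scale greedily into sets with sizes in [T, T+L). Add the fewer than T leftover tuples to the seed. A seed gains at most (λ+1)T ≤ θL tuples, none of smaller scale than its own.

The packed sets and the enlarged seeds are the units. The first two properties are immediate. The third follows from the triangle inequality through the hub. □

Define a metric on units by ρ(U, U) = 0 and

$$\rho(U,W)=d(z_U,z_W)+10L(t_U+t_W)\quad\text{for }U\ne W.$$

For x ∈ U and y ∈ W ≠ U, Lemma 3 and (3) give

$$\rho(U,W)\le d(x,y)+20L\big(s(x)+s(y)\big)\le81L\big(d(x,y)+\zeta\big). \tag{4}$$

**Definition 5 (Plan)** A *plan* is a nonnegative matrix K indexed by units, with $\sum_WK(U,W)=1$ and $\sum_U|U|K(U,W)=|W|$. Its *length* is $\sum_{U,W}|U|K(U,W)\rho(U,W)$.

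We read K(U, W) as the probability of sending a tuple from U to W. The optimal partition may select exactly the tuples with a given value and move them. A plan must move tuples without looking at their values. The key lemma shows that this restriction costs little.

**Lemma 4 (Blind Mixing)** *There is a plan K of length at most $81LTn(\mathrm{opt}+\zeta)$ with*

$$\sum_W\max_{v\in V}\Big(\sum_UK(U,W)c_v(U)-(\alpha+\theta)|W|\Big)^+\le2\xi n .$$

**Proof:** Define a random walk $X_0,Y_0,X_1,Y_1,\dots,X_T,Y_T$ on tuples. Choose $X_0$ uniformly. Choose $Y_i$ uniformly in the unit $U_i$ of $X_i$, and $X_{i+1}$ uniformly in the optimal group of $Y_i$. Both transition matrices are symmetric. So every tuple in the walk is uniformly distributed, and the reversed walk uses the same two kinds of step.

Fix v. Let $I_i$ indicate that $X_i$ has value v, and put $f_v(U)=c_v(U)/|U|$. We read the walk in both directions.

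- Given everything before $X_i$, for i ≥ 1, the tuple $X_i$ is uniform in an optimal group. So $I_i$ has conditional mean at most α.
- Given $Y_i$ and everything after it, $X_i$ is uniform in $U_i$. So $I_i$ has conditional mean $f_v(U_i)$.

Apply Azuma's inequality once forwards and once backwards. Each of the sums

$$\sum_{i=1}^T(I_i-\alpha)\qquad\text{and}\qquad\sum_{i=1}^T\big(f_v(U_i)-I_i\big)$$

exceeds θT/2 with probability at most $e^{-\theta^2T/8}\le\zeta$. Put $M_v=\frac1T\sum_{i=1}^Tf_v(U_i)\le1$. Adding the two sums and taking a union bound over v gives

$$\mathbb E\max_v(M_v-\alpha-\theta)^+\le2\xi. \tag{5}$$

Let J be independent and uniform in {1, …, T}, and set $K(U,W)=\Pr[U_0=W\mid U_J=U]$. Then $|U|K(U,W)=n\Pr[U_J=U,\ U_0=W]$. So K is a plan, and

$$\sum_UK(U,W)c_v(U)=|W|\cdot\mathbb E[M_v\mid U_0=W].$$

The inequality in the lemma now follows from (5) and Jensen's inequality.

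The length of K is $n\,\mathbb E\rho(U_0,U_J)\le nT\,\mathbb E\rho(U_0,U_1)$. Since $\mathbb E\,d(Y_0,X_1)\le\mathbb E\,w^*(Y_0)=\mathrm{opt}$, inequality (4) completes the proof. □

**Algorithm:** The walk uses the optimal partition, but a linear program can find an equally useful plan without it. Below, the *single-linkage tree* of a set is built from singletons by repeatedly merging the two sets that contain the closest pair of tuples not yet together.

**Algorithm 2** Local Recoding by Mixing

1. Form the units of Lemma 3.
2. For each unit U and v ∈ V, let $\hat c_v(U)$ be $c_v(U)$ plus independent integer noise, with $\Pr[\text{noise}=j]\propto e^{-\eta|j|/4}$.
3. Find a plan K and numbers $e_W\ge0$ minimizing $\Phi=\mathrm{length}(K)+\sum_We_W$, subject to
$$\sum_UK(U,W)\hat c_v(U)\le(\alpha+2\theta)|W|+e_W\quad\text{for all }W\text{ and }v\in V.$$
4. Independently send each core tuple of each unit U to a unit W drawn from K(U, ·). Let $S_W$ be the set of tuples sent to W, including those from W itself. The *block* of W is $Q_W=S_W\cup(W\setminus W^\circ)$.
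5. Build a split tree by recursively halving the list of nonempty blocks. Below each block, attach its single-linkage tree.
6. Run Algorithm 1 on this tree, using the true values.

A swap changes at most four counts, each by one. Steps 3–5 see the sensitive column only through the noisy counts. The tree is therefore stable, and the algorithm is β-safe. It remains to bound the cost.

**Definition 6 (Sound Block)** The block $Q_W$ is *sound* if

$$(1-2\theta)|W|\le|S_W|\le(1+\theta)|W|\quad\text{and}\quad c_v(S_W)\le(\alpha+5\theta)|W|\ \text{ for all }v\in V.$$

A sound block has at most 4L tuples. In such a block, every set Y with $S_W\subseteq Y\subseteq Q_W$ has at least k tuples and sensitive frequencies at most (α+6θ)/(1−2θ) ≤ α+8θ. In particular, Y is good.

Let u(G) be the number of tuples of G that lie in unsound blocks.

**Lemma 5** *Both $\mathbb E\,\Phi$ and $\mathbb E\,u(D)$ are $O(\lambda^3)\,n(\mathrm{opt}+\xi)$.*

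**Proof:** Put $\nu_U=\max_v(|\hat c_v(U)-c_v(U)|-\theta|U|)^+$. The noise distribution gives $\mathbb E\,\nu_U=O(|V|e^{-\eta\theta T/4})=O(\xi)$. For any plan K, put $\nu'_W=\sum_UK(U,W)\nu_U$. Then $\sum_W\nu'_W=\sum_U\nu_U$, and

$$\Big|\sum_UK(U,W)\big(\hat c_v(U)-c_v(U)\big)\Big|\le\theta|W|+\nu'_W. \tag{6}$$

Applied to the plan of Lemma 4, this shows that

$$\Phi\le81LTn(\mathrm{opt}+\zeta)+2\xi n+\sum_U\nu_U,$$

which proves the first bound.

Now condition on the noise, and let K be the computed plan. By Lemma 3, the mean of $|S_W|$ lies between (1−θ)|W| and |W|. By (6), the mean of $c_v(S_W)$ is at most $(\alpha+3\theta)|W|+e_W+\nu'_W$.

Units with $e_W+\nu'_W>\theta|W|$ have total size at most $(\Phi+\sum_U\nu_U)/\theta$. By Chernoff's bound, every other unit has an unsound block with probability $O(|V|e^{-\theta^2T/3})=O(\xi)$. Finally, $|Q_W|\le3|W|+(|S_W|-2|W|)^+$, and the last term has mean O(ζ), again by Chernoff's bound. Hence $\mathbb E\,u(D)=O(\mathbb E\,\Phi+\xi n)$. □

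**Lemma 6** *The published groups that are not contained in a sound block have total cost O(L)·u(D).*

**Proof:** Groups inside unsound blocks cost at most u(D) in total. Any other group G in question consists of b ≥ 2 blocks. It has a bad child A containing at least b/3 nonempty blocks.

If |A| < k, then A contains no sound block, so u(A) = |A|. Otherwise, for some v,

$$\tau|A|<c_v(A)\le(\alpha+8\theta)|A|+u(A).$$

In both cases $u(G)\ge2\theta|A|\ge2\theta b/3$. Thus $|G|\le4Lb+u(G)=O(L)\,u(G)$. The groups are disjoint and have width at most 1. □

A tuple sent from U to U′ ≠ U makes a *move* of length ρ(U, U′). Let $\Lambda_W$ be the largest of the numbers $10L(2w^*(x)+\zeta)$ for x ∈ W and the lengths of all moves into or out of W.

**Lemma 7** *The published groups inside a sound block $Q_W$ have total cost at most $32L^2\Lambda_W$.*

**Proof:** Write $\Lambda=\Lambda_W$. We first partition $Q_W$ into good pieces of diameter at most 2Λ.

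Let $F=\{x\in W:10L\,s(x)>\Lambda\}$. For x ∈ F we have $s(x)>2w^*(x)+\zeta$. By (3), the optimal group of x lies in the atom of x, which lies in F. So F is a union of optimal groups, each good and of diameter at most Λ.

If F = W, then no move enters or leaves W, since its length would be at least $10Lt_W>\Lambda$. In this case $Q_W=F$, and we have our pieces.

Otherwise F contains no core tuple. Then $F\subseteq Q_W$, and $Y=Q_W\setminus F$ contains $S_W$, so Y is good. A tuple x ∈ Y ∩ W is within $10L\,s(x)\le\Lambda$ of $z_W$. A tuple arriving from another unit U is within $10Lt_U+d(z_U,z_W)\le\rho(U,W)\le\Lambda$ of $z_W$. So Y has diameter at most 2Λ and serves as the last piece.

When single linkage makes a merge at distance greater than 2Λ, both merged sets are unions of pieces. Both are good, so Algorithm 1 does not stop at that node. Every published group inside the block is therefore connected by edges of length at most 2Λ. By (1), its width is at most 8LΛ. The block has at most 4L tuples. □

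**Proof of Theorem 4:** Each move affects two units, and the expected total length of the moves is at most $\mathbb E\,\Phi$. So

$$\mathbb E\sum_W\Lambda_W\le10Ln(2\,\mathrm{opt}+\zeta)+2\,\mathbb E\,\Phi .$$

By Lemmas 5–7 and L = O(λ²), the expected cost is $O(\lambda^7)\,n(\mathrm{opt}+\xi)$. Choose $C_0$ so that the additive term $O(\lambda^7)|V|2^{-\lambda}$ in the distortion ratio is at most δ.

If n < L, run Algorithm 1 on the single-linkage tree of D instead. This tree is stable, as it ignores the sensitive column. The optimal groups are good pieces of diameter at most n·opt. The last paragraph of the proof of Lemma 7 then bounds the distortion ratio by $n^2\,\mathrm{opt}\le L^2\,\mathrm{opt}$.

In both cases the output is (τ, k)-anonymous, and safety follows from Theorem 2. All steps, including the linear program and the sampling, take expected polynomial time. □

## 5 Study of the Threshold

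**Theorem 5**

*(a) If k ≥ 1/α, then $\beta^*(\alpha,k)\le\frac{e-1}{e-2}\,\alpha$. Moreover, $l\cdot\beta^*(1/l,l)\to\frac{e-1}{e-2}$ as l → ∞.*

*(b) For fixed α, as k → ∞,*

$$\beta^*(\alpha,k)=\alpha+(1+o(1))\sqrt{\frac{2\alpha(1-\alpha)}{\pi k}} .$$

**Proof:** (a) Let m ≥ k, μ = αm ≥ 1 and $j=\lfloor\mu\rfloor$. Let $X\sim\mathrm{Bin}(m,\alpha)$, and let Y be Poisson with mean μ. For μ < i ≤ m, the ratio $\Pr[X=i+1]/\Pr[X=i]$ is at most μ/(i+1), which is the corresponding ratio for Y. Hence

$$\mathbb E[X\mid X>\mu]\le\mathbb E[Y\mid Y>\mu]=\mu\Big(1+\frac1S\Big),\qquad S=\sum_{i\ge1}\prod_{r=1}^i\frac{\mu}{j+r}.$$

Since μ/(j+r) ≥ 1/(1+r), we have $S\ge\sum_{i\ge1}1/(i+1)!=e-2$. This gives the upper bound. For α = 1/l and m = l,

$$\mathbb E[X\mid X\ge2]=\frac{1-\Pr[X=1]}{1-\Pr[X\le1]}\to\frac{e-1}{e-2}.$$

(b) The variables $(X-\alpha m)/\sqrt m$ have bounded second moments. So the central limit theorem gives

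$$\sqrt m\,\big(\mathbb E[X/m\mid X>\alpha m]-\alpha\big)\to\sqrt{2\alpha(1-\alpha)/\pi}.$$

Take the supremum over m ≥ k. □

For α = 0.5, put $a_j=\binom{2j}j4^{-j}$. The conditional mean in Definition 3 equals $1/(2-2a_j)$ for m = 2j, and the smaller value $(1+a_j)/2$ for m = 2j+1. Since $a_j$ decreases, $\beta^*(0.5,2j)=1/(2-2a_j)$.

| k | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| β\*(0.5, k) | 1 | 0.663 | 0.543 | 0.513 |

**Table 2** The Threshold for α = 0.5

The experiments of [13] use k = 2 and k = 10. At α = 0.5 and k = 2, no publisher with a finite approximation factor is β-safe for any β < 1. Thus k, which was introduced to prevent identification, also determines how closely α can be trusted as a probability.

## 6 General (α, k)-anonymity model

### 6.1 Multiple Sensitive Values

Theorems 3 and 4 already allow any set V. Suppose every value is sensitive. Then every admissible set has at least $k'=\max(k,\lceil1/\alpha\rceil)$ tuples, so replacing k by k′ leaves opt unchanged. Both theorems therefore hold for β > β\*(α, k′).

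Conversely, let β < β\*(α, k′). Follow the proof of Theorem 1 with k′ in place of k. Give the remaining tuples pairwise distinct values, and permute the whole column uniformly. Each of these values has frequency at most 1/k′ ≤ α in each class, so the proof goes through. Thus β\*(α, k′) is the threshold when the size of the domain is unrestricted. For the frequency form of l-diversity, it is β\*(1/l, l).

### 6.2 Multiple Sensitive Attributes

Suppose there is a fixed number q of sensitive attributes. Let V consist of attribute–value pairs. Let a swap exchange whole sensitive records, and assume that the prior is invariant under such swaps. Section 3 is then unchanged.

In Section 4.1 we now have $\sum_vp_v\le q$, so we multiply R by q. In Section 4.2 a swap changes at most 4q counts, so we multiply the scale of the noise and $C_1$ by q, choosing η with $e^{\eta/(4q)}$ rational. Theorems 3 and 4 follow for the same range of β, with constants that also depend on q.

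## 7 Conclusion

Against a random-worlds adversary who knows the algorithm, β\*(α, k) separates two regimes. Below it, a safe publisher must distort some tables that need no recoding. Above it, for fixed parameters and any fixed slack in α, a safe publisher comes within a polylogarithmic factor of the optimal local recoding in expectation, up to an additive δ.

We have not run experiments, and our constants grow as β approaches β\* or ε approaches 0. We leave open the case β = β\*, and whether a constant factor without additive error is possible for every Δ.
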